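# Self-Stabilizing Uncoupled Automata in Generic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled automata with $2m$ states can reach a pure Nash equilibrium in every game with $m$ actions per player that has one. We ask how many of these states are needed only because of ties between best replies. We consider games with unique best replies and $m\ge3$, allow mixed actions and stochastic transitions, and require convergence from every initial state. The minimal number of states is then $m+1$ for three players, and $\lceil 3m/2\rceil$ or $\lceil 3m/2\rceil+1$ for four. For every fixed $n\ge5$ and $m\to\infty$, it is
$$2m-\Theta\big(m^{1/(2^{n-2}-4)}\big)$$
for $n$ players. The lower bounds hold even if convergence is required only in almost every game that has a pure equilibrium.

## 1 Introduction

A game is played repeatedly, and each player follows a finite automaton that is built from his own payoff function alone. This informational restriction is the *uncoupledness* of Hart and Mas-Colell [3]. How large must the automata be if play is to settle on a pure Nash equilibrium whenever there is one?

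Babichenko [1] posed this question and showed that, with $m$ actions per player, $2m$ states suffice for any number of players ([1], Theorem 8). For four or more players he also showed how smaller automata can be trapped away from equilibrium ([1], Theorem 10). The first proof works from any initial states, and the second exhibits states from which convergence fails. Both therefore concern *self-stabilization*, that is, convergence from every initial state. We impose this requirement throughout, as do Jaggard, Lutz, Schapira and Wright [6].

The trap in [1] is built from payoff functions with many ties. This leads us to ask what happens in *generic* games, where best replies are unique. For two players, $m$ states suffice: Hart and Mas-Colell [4] show that it is enough to repeat a best reply and to randomize otherwise. They also show that one period of recall is not enough in generic three-player games, and [6] determines all the game sizes for which it is enough. Johnston, Savery, Scott and Tarbush [7] show that one period is enough for a fraction of generic games that tends to $1$ as the number of players grows. As far as we know, for all generic games with $n\ge3$ players no construction with fewer than $2m$ states was known, and no lower bound beyond $m+1$.

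We find that the answer depends sharply on $n$. With three players, genericity saves all but one of the $m$ extra states. With four it saves half of them. With five, six and seven players the saving has order $m^{1/4}$, $m^{1/12}$ and $m^{1/28}$, and the exponent continues to shrink at the rate $2^{-n}$.

The reason is the following. An action that has only one state must be repeated whenever it is a best reply. A group of players who best reply to one another, whatever the rest do, can thus hold each other in place forever. Some member of every such group needs a second state for his action, and he must recognize this from his own payoffs. Uniqueness of best replies limits the number of groups to which a player can belong, and the problem is to divide the responsibility for them. The best division uses sets each of whose sizes is roughly the product of the preceding ones. A similar recursion, and a similar count of lines in a box, occur in hat-guessing games; see He and Li [5] and Bosek et al. [2].

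Section 2 gives the model and the results. Section 3 contains two lemmas that reduce the problem to combinatorics. Section 4 treats three and four players, and Section 5 treats five or more. An inequality needed for the exact exponent is proved in Appendix A.

## 2 The Model

### 2.1 The Game

The set of players is $N=\{1,\dots,n\}$, with $n\ge3$. Each player has the action set $M=\{1,\dots,m\}$, with $m\ge3$, and a payoff function $u_i:M^N\to\mathbb R$. We write $[r]=\{1,\dots,r\}$.

The game is *generic* if every player $i$ has a unique best reply $b_i(a_{-i})$ to every $a_{-i}$. Every function $b_i:M^{N\setminus\{i\}}\to M$ arises in this way, from a nonempty open set of payoff functions. By *equilibrium* we always mean a pure Nash equilibrium, that is, a profile $a$ with $a_i=b_i(a_{-i})$ for all $i$.

### 2.2 Automata

An automaton consists of a finite set of states, a mixed action for each state, and a transition rule. The rule assigns a distribution over states to each pair of a state and an action profile. In each period the players draw their actions, observe the realized profile, and draw their next states. All draws are independent. The *joint state*, which lists the states of all the players, is a finite Markov chain.

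As in [1], an automaton has *pure actions* if each state plays one action with probability $1$, and *deterministic transitions* if the transition rule is deterministic. Neither is assumed unless we say so.

### 2.3 Strategy Mappings

An *uncoupled mapping* assigns to each player $i$ an automaton that depends on $u_i$ only. It *stabilizes* a game if, from every initial joint state, play is almost surely eventually constant and equal to an equilibrium. It is *self-stabilizing* if it stabilizes every generic game that has an equilibrium.

Let $k(n,m)$ be the least $k$ for which there is a self-stabilizing uncoupled mapping all of whose automata have at most $k$ states.

### 2.4 The Results

Put $\gamma_n=2^{n-2}-4$.

| Players | $k(n,m)$ | Proved in |
|---|---|---|
| $n=3$ | $m+1$ | Theorem 4 |
| $n=4$ | $\lceil 3m/2\rceil$ or $\lceil 3m/2\rceil+1$ | Theorem 5 |
| fixed $n\ge5$, $m\to\infty$ | $2m-\Theta(m^{1/\gamma_n})$ | Theorems 6 and 8 |

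- The lower bounds remain valid if the mapping may fail on a set of games of Lebesgue measure zero.
- With mixed actions and deterministic transitions, two more states suffice in every case (Theorem 10).
- With pure actions and stochastic transitions, $2m-\Omega(m^{1/(\gamma_n+3)})$ states suffice for fixed $n\ge5$ (Theorem 11).

The lower bounds use the freedom to choose the initial states. We make no claim that they hold when convergence is required only from a prescribed starting state.

## 3 Locks

A *partial profile* is an element $p\in M^S$, where $S\subseteq N$ is its *domain*. For $i\in S$, we write $p_{-i}$ for its restriction to $S\setminus\{i\}$.

**Definition 1.** Let $q$ be a partial profile whose domain, possibly empty, omits $i$. We say that $q$ *forces* the action $x$ for $b_i$ if $b_i(a_{-i})=x$ for every $a_{-i}$ that extends $q$. A partial profile $p\in M^S$ with $1\le|S|\le n-2$ is a *lock* for $(b_i)_{i\in S}$ if $p_{-i}$ forces $p_i$ for every $i\in S$.

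Genericity enters through one fact: two partial profiles that force different actions for $b_i$ have no common extension.

**Lemma 2.** *Suppose that to each player $i$ and each function $b_i$ we assign a set $L_i=L_i(b_i)\subseteq M$. Suppose that no generic game has a lock $p$ with $p_i\in L_i$ for all $i$ in its domain. Then there is a self-stabilizing uncoupled mapping in which player $i$ has*
$$1+|X_i|+|X_i\setminus L_i|\ \le\ 2m+1-|L_i|$$
*states, where $X_i$ is the range of $b_i$.*

**Proof.** Let $\pi(a)$ be the parity of $\sum_j a_j$. Player $i$ has one *search* state and the following *settled* states:

- one state $\langle x\rangle$ for each $x\in X_i\cap L_i$;
- two states $\langle x,0\rangle$ and $\langle x,1\rangle$ for each $x\in X_i\setminus L_i$.

The extra bit is a variant of the device in [1], Theorem 8.

In a settled state the player plays $x$. He stays there if $x$ is his best reply at the realized profile $a$ and his bit, if he has one, equals $\pi(a)$. Otherwise he moves to the search state.

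In the search state he plays uniformly at random. If his realized action is a best reply, then with probability $1/2$ he *settles*, that is, moves to $\langle a_i\rangle$ or $\langle a_i,\pi(a)\rangle$. In all other cases he keeps searching.

Fix a generic game that has an equilibrium, and a joint state. Among the joint states reachable from it, choose one in which the set $S$ of settled players is smallest. Let $p\in M^S$ list their actions.

No profile extending $p$ makes a member of $S$ leave his state. Otherwise, with positive probability, that profile would be played while all the searching players kept searching, and $S$ would shrink. In particular, $p_{-i}$ forces $p_i$ for every $i\in S$.

If $S=N$, the joint state is absorbing and $p$ is an equilibrium. Suppose that $S\ne N$. The extensions of $p$ have both parities, so $p_i\in L_i$ for all $i\in S$. By the hypothesis, $|S|$ is $0$ or $n-1$. In both cases $p$ extends to an equilibrium $a$: take any equilibrium in the first case, and add the remaining player's best reply in the second. With positive probability the searching players play according to $a$ and all settle. The resulting joint state is absorbing.

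Thus from every joint state the chain can reach an absorbing state in which an equilibrium is played. Since the chain is finite, it does so almost surely. ∎

For the lower bounds, fix an uncoupled mapping that stabilizes almost every generic game that has an equilibrium. For each $i$ and $b_i$, choose a representative payoff function with best-reply function $b_i$, so that no game made of representatives lies in the exceptional null set. This is possible because there are finitely many such games, so independent choices from distributions with densities succeed almost surely. We may now speak of *the automaton of $b_i$*.

Call an action $x$ *double* for $b_i$ if at least two states of this automaton play $x$ with probability $1$. Otherwise call it *single*. Part (a) of the next lemma is a form of [1], Lemma 4, and part (b) isolates the trap used in [1], Theorem 10.

**Lemma 3.**

*(a) If $x=b_i(a_{-i})$, then some state of the automaton of $b_i$ plays $x$ with probability $1$. If $x$ is single, the automaton stays in that state when $(x,a_{-i})$ is played.*

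*(b) Let $p$ be a lock for $(b_i)_{i\in S}$. Suppose that some profile $c$ does not extend $p$ and satisfies $c_i=b_i(c_{-i})$ for all $i\in S$. Then $p_i$ is double for $b_i$ for some $i\in S$.*

**Proof.** (a) Give each $j\ne i$ the constant best-reply function $a_j$. Then $(x,a_{-i})$ is the only equilibrium. Start the chain in a recurrent joint state. Every state of its recurrent class is visited infinitely often, so every such state must play $(x,a_{-i})$ with probability $1$. Both claims follow.

(b) Choose two players $j,l\notin S$. We define the best replies of the players outside $S$ as follows. If the actions of $S$ differ from $p$, each of these players wants to play his action in $c$. If the actions of $S$ equal $p$, then $j$ wants to play $a_l$, player $l$ wants to play $a_j+1 \pmod m$, and the others still want their actions in $c$.

Then $c$ is an equilibrium, and no equilibrium extends $p$. Suppose that every $p_i$ is single, and start each $i\in S$ in the state that plays $p_i$. By (a), these players never move. Hence no equilibrium is ever played, a contradiction. ∎

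## 4 Three- and Four-Player Games

### 4.1 Three players

With three players a lock consists of one player, who has a dominant action. So one extra state is enough.

**Theorem 4.** $k(3,m)=m+1$.

**Proof.** Put $L_i=\emptyset$ if $b_i$ is constant, and $L_i=M$ otherwise. Lemma 2 gives $3\le m+1$ states in the first case, and at most $m+1$ in the second.

For the lower bound we use a game of the kind constructed in [4] and in [6], Lemma 13. In the table, $x,y\ge3$.

| argument | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ | $(x,1)$ | $(x,2)$ | $(1,x)$ | $(2,x)$ | $(x,y)$ |
|---|---|---|---|---|---|---|---|---|---|
| $b_1(a_2,a_3)$ | 2 | 1 | 2 | 1 | 2 | 1 | 1 | 2 | $x$ |
| $b_2(a_1,a_3)$ | 1 | 1 | 2 | 2 | 1 | 2 | 1 | 2 | $x$ |
| $b_3(a_1,a_2)$ | 1 | 2 | 1 | 2 | 1 | 2 | 2 | 1 | $x$ |

The profile $(3,3,3)$ is an equilibrium, and each $b_i$ is onto. Suppose that the automata have at most $m$ states. By Lemma 3(a), each has exactly one state per action, and a player who best replies repeats his action.

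Let $Z$ be the union of the six lines
$$(*,1,1),\quad(2,*,1),\quad(2,2,*),\quad(*,2,2),\quad(1,*,2),\quad(1,1,*).$$
The table shows that at each profile of $Z$ exactly one player fails to best reply, and that the line along which he can move lies in $Z$. Play that starts in $Z$ therefore stays in $Z$, which contains no equilibrium. ∎

### 4.2 Four players

Now two players can form a lock. They share the cost of preventing it equally.

**Theorem 5.** $\lceil3m/2\rceil\le k(4,m)\le\lceil3m/2\rceil+1$.

**Proof.** Let $h=\lceil m/2\rceil$. For $i<j$, assign the partial profile $p\in M^{\{i,j\}}$ to player $i$ if $p_i\le h$, and to player $j$ otherwise. Player $i$ obtains $L_i$ by removing from $M$:

- the value of $b_i$, if $b_i$ is constant;
- the action $p_i$, for every $p$ assigned to him such that $p_{-i}$ forces $p_i$.

Every lock contains a removed action, so the hypothesis of Lemma 2 holds.

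We claim that player $i$ removes at most $h$ actions. Suppose that he removes at least two. Then $b_i$ is not constant. For each removed action $x$, choose a partial profile that caused its removal, in which a player $j_x$ plays $y_x$. Partial profiles that force different actions have no common extension. So all the $j_x$ are the same player $j$, and the $y_x$ are distinct. If $i<j$, every $x$ is at most $h$. If $j<i$, every $y_x$ exceeds $h$. In both cases the claim follows, and Lemma 2 gives at most $m+h+1$ states.

For the lower bound, take $b_1(a_{-1})=a_2$ and $b_2(a_{-2})=a_1$. For every $x$, the pair $(x,x)$ is a lock. Apply Lemma 3(b) with $c=(y,y,y,y)$ for some $y\ne x$. It shows that $x$ is double for $b_1$ or for $b_2$. Both functions are onto, so by Lemma 3(a) the two automata together have at least $3m$ states. ∎

## 5 $n$-Player Games ($n\ge5$)

### 5.1 Stochastic transitions and mixed actions

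We first give the construction, and then show that its exponent is optimal. In the construction, the player with the largest index in a lock is responsible for it. The one exception concerns the set $\{3,\dots,n\}$, where player 3 takes over part of the responsibility.

**Theorem 6.** *For every $n\ge5$ there is $c_n>0$ such that $k(n,m)\le 2m-c_nm^{1/\gamma_n}$ for all sufficiently large $m$.*

**Proof.** Fix an integer $d\ge1$. We define sets $Q_i$ and integers $h_i$ for $i=1,\dots,n$ in turn. Let $Q_i$ consist of the partial profiles $q$ with domain $T\subseteq[i-1]$ such that

- $|T|\le n-3$, and $q_j\in[h_j]$ for all $j\in T$;
- $q_3\le d$, in case $i=n$ and $T=\{3,\dots,n-1\}$.

Put $h_i=d+1+|Q_i|$.

We claim that $h_i=O(d^{e_i})$, with constants depending only on $n$, where
$$e_1=1,\qquad e_i=2^{i-2}\ \ (2\le i\le n-2),\qquad e_{n-1}=2^{n-3}-1,\qquad e_n=2^{n-2}-4 .$$
This is clear for $i=1$. For $2\le i\le n-2$ it follows by induction from $e_i=\sum_{j<i}e_j$. For $i=n-1$, the domain $T$ omits at least one member of $[n-2]$, and $\sum_{j\le n-2}e_j=2^{n-3}$.

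For $i=n$, the domain omits at least two members of $[n-1]$, and $\sum_{j\le n-1}e_j=2^{n-2}-1$. The omitted exponents add up to at least $3$, unless $T=\{3,\dots,n-1\}$. In that case they add up to $2$, and the restriction $q_3\le d$ replaces $e_3=2$ by $1$. This proves the claim.

All the $e_i$ are at most $\gamma_n$. For large $m$ we may therefore choose $d$ of order $m^{1/\gamma_n}$ so that every $h_i\le m$. Let $L_i$ be the set of actions in $[h_i]$ that are not forced by any member of $Q_i$. Then $|L_i|\ge d+1$. For player 3 we shrink this set as follows.

- Suppose that no partial profile on $\{1,2\}$ forces an action for $b_3$. Then no member of $Q_3$ does, and we put $L_3=[d]$.
- Otherwise, fix a partial profile on $\{1,2\}$ that forces an action. It has a common extension with every partial profile on $\{4,\dots,n\}$. So at most one action is forced by partial profiles on $\{4,\dots,n\}$, and we remove it from $L_3$.

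Now $|L_i|\ge d$ for all $i$. Suppose that $p$ is a lock with domain $S$, and that $p_j\in L_j$ for all $j\in S$. If $S=\{3,\dots,n\}$, then $p_3\in L_3$ is forced by a partial profile on $\{4,\dots,n\}$. So the first case above applies, and $p_3\le d$. Consequently, whatever $S$ is, the player $i=\max S$ has $p_{-i}\in Q_i$. Since $p_{-i}$ forces $p_i$, this contradicts $p_i\in L_i$.

Lemma 2 now gives at most $2m+1-d$ states. ∎

The exponent in the lower bound comes from the following inequality. Given numbers $w_{ij}$ for distinct $i,j\in[n]$, a *selection on* $S\subseteq[n]$ is a family $(w_{i,f(i)})_{i\in S}$ with $f(i)\in S\setminus\{i\}$ for each $i$.

**Lemma 7.** *Let $n\ge5$, and let $w_{ij}\ge1$ for all distinct $i,j\in[n]$. Suppose that in every selection on a set $S$ with $3\le|S|\le n-2$, the largest term is at least the sum of the others. Then $w_{ij}\ge\gamma_n$ for some $i,j$.*

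See Appendix A for the proof.

**Theorem 8.** *Let $n\ge\ell\ge5$. Then*
$$k(n,m)\ \ge\ 2m-50\cdot8^{\ell}\,m^{1/\gamma_\ell}.$$
*The same bound holds for mappings that stabilize only almost every generic game that has an equilibrium.*

Taking $\ell=n$ matches Theorem 6.

**Proof.** Consider such a mapping with at most $2m-d$ states per automaton. Put
$$\delta=d/2-1,\qquad C=24\cdot 8^\ell .$$
We will show that $\delta\le Cm^{1/\gamma_\ell}$, which implies the theorem. We may assume that $\delta>C$.

Let $M'=[m-1]$. Let $\mathcal S$ be the family of sets $S\subseteq[\ell]$ with $3\le|S|\le\ell-2$, and put $R=|\mathcal S|\le2^\ell$.

*Step 1: every partial profile is guarded.* Call $b_i$ *anchored* if $b_i(m,\dots,m)=m$. Let $S\in\mathcal S$ and $p\in(M')^S$. Say that $i\in S$ *guards* $p$ if $p_i$ is double for every anchored $b_i$ for which $p_{-i}$ forces $p_i$.

Some $i\in S$ guards $p$. Otherwise we could choose anchored functions $(b_i)_{i\in S}$ for which $p$ is a lock and every $p_i$ is single. This would contradict Lemma 3(b) with $c=(m,\dots,m)$.

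*Step 2: each player has a large set of actions that he seldom guards.* For each $j\in[\ell]$, fix a labelling $\lambda_j:M'\to\mathcal S$, to be chosen in Step 3. For distinct $i,j\in[\ell]$, define a bipartite graph $H_{ij}$ as follows.

- The left vertices are the actions $x\in M'$ of player $i$.
- The right vertices are the partial profiles $q\in(M')^{S\setminus\{i\}}$, where $S\in\mathcal S$ contains $i$ and $j$, and $\lambda_j(q_j)=S$.
- The vertices $x$ and $q$ are adjacent if $i$ guards $(x,q)$.

Two distinct right vertices have no common extension. This is clear if they have the same domain. If their domains differ, then their $j$-th coordinates have different labels, and so are different. Moreover, $(m,\dots,m)$ extends no right vertex.

Given a matching in $H_{ij}$, there is therefore one anchored function $b_i$ for which every matched $q$ forces its partner. All these partners are double for $b_i$. Its automaton has at most $2m-d$ states, so the matching has at most $m-d/2$ edges.

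We use the defect form of Hall's theorem [8]: the size of a maximum matching is $|M'|-\max_{K\subseteq M'}(|K|-|\Gamma(K)|)$, where $\Gamma(K)$ is the set of neighbors of $K$. It gives a set $K_{ij}\subseteq M'$ with $|K_{ij}|-|\Gamma(K_{ij})|\ge\delta$. Writing $\kappa_{ij}=|K_{ij}|$, we obtain
$$\kappa_{ij}\ge\delta,\qquad |\Gamma(K_{ij})|\le\kappa_{ij}. \tag{1}$$
The graph $H_{ij}$ depends on the labellings only through $\lambda_j$. We choose $K_{ij}$ as a function of $\lambda_j$ alone.

*Step 3: choice of the labellings.* Draw all the labels independently and uniformly from $\mathcal S$, and put
$$K_{ij}^S=\{x\in K_{ij}:\lambda_i(x)=S\}.$$
Since $\lambda_i$ is independent of $\lambda_j$, the size of this set, given $\lambda_j$, is binomial with parameters $\kappa_{ij}$ and $1/R$. By Chebyshev's inequality, it is less than $\kappa_{ij}/(2R)$ with probability at most $4R/\delta$. There are at most $\ell^2R$ triples $(i,j,S)$, and $4\ell^2R^2<C<\delta$. So we can fix labellings for which
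$$|K_{ij}^S|\ge\frac{\kappa_{ij}}{2R}\qquad\text{for all } i,j,S. \tag{2}$$

*Step 4: counting in a box.* Let $S\in\mathcal S$ and $s=|S|$, and choose $f(i)\in S\setminus\{i\}$ for each $i\in S$. Put
$$P=\prod_{i\in S}K_{i,f(i)}^S,\qquad \kappa=\max_{i\in S}\kappa_{i,f(i)} .$$
Suppose that $i$ guards $p\in P$. Every coordinate of $p$ has label $S$. So $p_{-i}$ is a right vertex of $H_{i,f(i)}$, and it is adjacent to $p_i\in K_{i,f(i)}$. By (1), player $i$ therefore guards at most $\kappa^2$ points of $P$. Step 1 and (2) now give
$$\prod_{i\in S}\frac{\kappa_{i,f(i)}}{2R}\ \le\ |P|\ \le\ s\kappa^2 .$$
We have $C\ge3(2R)^3$ and $s\ge3$, so $C^{s-2}\ge s(2R)^s$. Hence
$$\prod_{i\in S}\frac{\kappa_{i,f(i)}}{C}\ \le\ \Big(\frac\kappa C\Big)^2 . \tag{3}$$

Put $w_{ij}=\log(\kappa_{ij}/C)/\log(\delta/C)$. By (1), $w_{ij}\ge1$. By (3), the total of every selection on a member of $\mathcal S$ is at most twice its largest term. Lemma 7, with $\ell$ in place of $n$, gives $w_{ij}\ge\gamma_\ell$ for some $i,j$. Therefore
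$$(\delta/C)^{\gamma_\ell}\le\kappa_{ij}/C\le m,$$
as required. ∎

A very small number of players, relative to $m$, already removes almost all the benefit of genericity.

**Corollary 9.** *If $n\ge\max\{5,\ \log_2\log_2m+3\}$, then $k(n,m)\ge2m-O(\log^3m)$, with an absolute constant.*

**Proof.** Apply Theorem 8 with $\ell=\max\{5,\lceil\log_2\log_2m\rceil+3\}$. Then $\gamma_\ell\ge2^{\ell-3}\ge\log_2m$, so $m^{1/\gamma_\ell}\le2$. Also $8^\ell=O(\log^3m)$. ∎

### 5.2 Deterministic transitions and mixed actions

The lower bounds apply to every restricted class of automata. For the upper bounds, a player can use his own mixed action in place of random transitions, as in [1], Theorem 11. The next result covers $n=3$ and $n=4$ as well.

**Theorem 10.** *Lemma 2 holds with deterministic transitions if each automaton is given two more states. So do the upper bounds in Theorems 4, 5 and 6.*

**Proof.** Replace the search state by three search states $s_0,s_1,s_2$, each of which plays uniformly. A player who leaves a settled state moves to $s_0$. From $s_0$ or $s_1$, he advances to the next search state if his own realized action is $1$, and moves to $s_0$ otherwise. From $s_2$, he settles if his realized action is a best reply, and moves to $s_0$ otherwise.

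Call a joint state *clean* if nobody is in $s_1$ or $s_2$. Any period in which all the searching players play $2$ ends in a clean state. Among the clean states reachable from a given joint state, choose one with the smallest set $S$ of settled players. Let $p$ list their actions.

Suppose that some extension of $p$ makes a member of $S$ leave his state. With positive probability it is played, and then all the searching players play $2$. Nobody settles during these two periods, so we reach a clean state with fewer settled players. This is a contradiction.

As in Lemma 2, it follows that either $S=N$ and the state is absorbing at an equilibrium, or $p$ extends to an equilibrium $a$. In the second case, with positive probability each searching player $i$ plays $1$, $1$ and $a_i$ in the next three periods. All of them then settle at $a$. ∎

### 5.3 Stochastic transitions and pure actions

Without mixed actions, a player cannot try an action without entering one of its states. A variant of the construction still saves a power of $m$.

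**Theorem 11.** *For every $n\ge5$ there is $c_n'>0$ with the following property. For all sufficiently large $m$, there is a self-stabilizing uncoupled mapping to pure-action automata with at most $2m-c'_nm^{1/(2^{n-2}-1)}$ states.*

**Proof.** Define $h_i=d+|Q_i|$ recursively, where $Q_i$ now consists of all partial profiles $q$ with domain $T\subseteq[i-1]$, $|T|\le n-2$, and $q_j\in[h_j]$ for $j\in T$. As before, $h_i=O(d^{e_i})$, where now
$$e_1=1,\qquad e_i=2^{i-2}\ \ (2\le i\le n-1),\qquad e_n=2^{n-2}-1.$$
Choose $d$ of order $m^{1/e_n}$ so that every $h_i\le m-2$.

For $q\in Q_i$, let $\bar q$ be the extension of $q$ in which all the remaining opponents of $i$ play $m$. Put
$$L_i=[h_i]\setminus\{b_i(\bar q):q\in Q_i\}.$$
Player $i$ has one state $\langle x\rangle$ for each $x\in L_i$, and two states $\langle x,0\rangle,\langle x,1\rangle$ for every other $x\in M$. These states play $x$, and there are at most $2m-d$ of them. He is *content* if he best replies and his bit, if he has one, equals the parity of the profile. A content player stays in his state. Any other player moves to a uniformly random state.

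A joint state in which everybody is content is absorbing, and an equilibrium is played in it. Starting from any other joint state, choose a reachable state in which the set $S$ of content players is smallest. Then $S\ne N$. Let $p$ list the actions of $S$.

The players outside $S$ can move to any combination of the actions $m-1$ and $m$, all with the wrong bit, so that none of them is content. By minimality, every member of $S$ remains content after any such move. Both parities occur, so $p_i\in L_i$ for all $i\in S$.

Suppose that $S\ne\emptyset$, and let $i=\max S$. Then $q=p_{-i}$ belongs to $Q_i$. Letting all the players outside $S$ play $m$ gives $p_i=b_i(\bar q)$, which contradicts $p_i\in L_i$. Hence $S=\emptyset$, and with positive probability all the players move to an equilibrium with the correct bits. Since the chain is finite, it is absorbed at an equilibrium almost surely. ∎

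For pure actions, the exponent of the saving thus lies between $1/(2^{n-2}-1)$ and $1/(2^{n-2}-4)$. We have not determined it. We also give no construction for automata that have both pure actions and deterministic transitions.

## Appendix A. Proof of Lemma 7

The *column* of $z$ consists of the $n-1$ entries $w_{iz}$ with $i\ne z$. List them as $y_2\le y_3\le\dots\le y_n$. Call the column *good* if $y_r\ge2^{r-2}$ for $2\le r\le n-2$. Call a selection *tight* if its largest term is less than $1$ plus the sum of its other terms.

**Claim 1.** *If there is a good column, then some entry is at least $\gamma_n$.*

*Proof.* Renumber the players so that $z=1$ and $y_r=w_{r1}$. Put $v=w_{1,n-1}$ and $G=2^{n-3}$. Then
$$y_3+\dots+y_{n-2}\ge G-2,\qquad y_4+\dots+y_{n-2}\ge G-4,\qquad y_n\ge y_{n-1}\ge G/2,$$
where the second sum is empty if $n=5$.

The terms $v,y_3,\dots,y_{n-1}$ form a selection on $n-2$ players. Its largest term is $v$ or $y_{n-1}$, so
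$$\max\{v,y_{n-1}\}\ge G-2+\min\{v,y_{n-1}\}.$$
Hence $v+y_{n-1}\ge G$.

The terms $v,y_4,\dots,y_n$ also form a selection on $n-2$ players. If $y_n$ is its largest term, then $y_n\ge(G-4)+v+y_{n-1}\ge2G-4$. Otherwise $v$ is the largest, and $v\ge(G-4)+y_{n-1}+y_n\ge2G-4$. Since $2G-4=\gamma_n$, the claim follows. □

**Claim 2.** *Suppose that there is a tight selection with total $\tau$ on a set $E$, where $2\le|E|\le n-3$. Let $z\in E$. For $1\le t\le n-2-|E|$, the $t$-th smallest of the entries $w_{rz}$ with $r\notin E$ is at least $2^{t-1}\tau$.*

*Proof.* Adjoin one entry $w_{rz}\ge1$ to the selection. By tightness, no old term is at least the sum of all the other terms. So $w_{rz}\ge\tau$.

Now adjoin the $t$ smallest of these entries. The $t$-th is the largest term of the new selection. It is therefore at least $\tau$ plus the sum of the preceding $t-1$ entries, and induction completes the proof. □

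We distinguish four cases.

**Case 1: some selection on a pair is tight.** Its total is at least $2$. Let $z$ belong to the pair. The column of $z$ has one entry from the pair, which is at least $1$. By Claim 2, its other entries, in increasing order, are at least $2,4,\dots,2^{n-4},2^{n-4},2^{n-4}$. The column is good, and Claim 1 applies.

In the remaining cases no selection on a pair is tight. So for all $i\ne j$, one of $w_{ij}$ and $w_{ji}$ is at least $2$.

**Case 2: $n=5$.** Form a tournament by drawing $i\to j$ when $w_{ij}>w_{ji}$. Every arc corresponds to an entry that is at least $2$. A cyclic triangle gives a selection of three such entries, and the largest is then at least $4=\gamma_5$. If there is no cyclic triangle, the tournament is transitive. The column of its sink then has all entries at least $2$, so it is good, and Claim 1 applies.

**Case 3: $n\ge6$, and some selection on a triple $E$ is tight.** Its largest term is at least $2$, so its total is at least $4$. Choose $z\in E$ such that $w_{iz}\ge2$ for some $i\in E$. The two entries that $E$ contributes to the column of $z$ are at least $1$ and $2$. By Claim 2, the other entries, in increasing order, are at least $4,8,\dots,2^{n-4},2^{n-4},2^{n-4}$. Again the column is good, and Claim 1 applies.

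**Case 4: $n\ge6$, and no selection on a pair or a triple is tight.** In the *maximal selection* on $S$, each $i\in S$ takes his largest entry $w_{ij}$ with $j\in S$. Put $T_2=3$, and $T_r=7\cdot2^{r-3}$ for $r\ge3$.

We claim that for $2\le r\le n-2$, the maximal selection on any $r$ players has total at least $T_r$. We also claim that for $4\le r\le n-2$, its largest term is at least $T_{r-1}$.

The case $r=2$ is immediate. For $r\ge3$, delete the largest term. The remaining terms dominate the maximal selection on the remaining players, so by induction their sum is at least $T_{r-1}$. If $r=3$, the selection is not tight, so the deleted term is at least $4$ and the total is at least $7$. If $r\ge4$, the deleted term is at least $T_{r-1}$ and the total is at least $2T_{r-1}=T_r$. This proves both claims.

Renumber the players so that, for $r=n,n-1,n-2$ in turn, the largest entry with both indices in $[r]$ lies in row $r$. Write this entry as $t_r=w_{r,f(r)}$. Then
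$$t_{n-2}\ge T_{n-3}.$$

Let $r\in\{n-1,n\}$. Since $n-4\ge2$, there is a set $B\subseteq[r-2]$ of size $n-4$ that contains $\{f(r),f(r-1)\}\cap[r-2]$. The maximal selection on $B$, together with $t_{r-1}$ and $t_r$, is a selection on $n-2$ players. Its largest term is $t_r$. Hence
$$t_r\ge t_{r-1}+T_{n-4}\qquad(r=n-1,\ n).$$
Thus $t_n\ge T_{n-3}+2T_{n-4}$. For $n=6$ this is $13>\gamma_6$, and for $n=7$ it is $28=\gamma_7$.

Finally, let $n\ge8$. The players $n,n-1,n-2,f(n),f(n-1),f(n-2)$ form a set of size at most $6\le n-2$. Some selection on this set includes $t_n$, $t_{n-1}$ and $t_{n-2}$. Therefore
$$t_n\ge t_{n-1}+t_{n-2}\ge2T_{n-3}+T_{n-4}=35\cdot2^{n-7}>\gamma_n .\qquad∎$$

## References

[1] Y. Babichenko, "Uncoupled Automata and Pure Nash Equilibria", Discussion Paper 459, Center for the Study of Rationality (2007); *International Journal of Game Theory*, **39** (2010), 483–502. Statement numbers refer to the discussion paper.

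[2] B. Bosek, A. Dudek, M. Farnik, J. Grytczuk, P. Mazur, "Hat Chromatic Number of Graphs", arXiv:1905.04108.

[3] S. Hart, A. Mas-Colell, "Uncoupled Dynamics Do Not Lead to Nash Equilibrium", *American Economic Review*, **93** (2003), 1830–1836.

[4] S. Hart, A. Mas-Colell, "Stochastic Uncoupled Dynamics and Nash Equilibrium", *Games and Economic Behavior*, **57** (2006), 286–303.

[5] X. He, R. Li, "Hat Guessing Numbers of Degenerate Graphs", arXiv:2003.04990.

[6] A. D. Jaggard, N. Lutz, M. Schapira, R. N. Wright, "Self-Stabilizing Uncoupled Dynamics", arXiv:1403.5791.

[7] T. Johnston, M. Savery, A. Scott, B. Tarbush, "Game Connectivity and Adaptive Dynamics in Many-Action Games", arXiv:2601.05965.

[8] O. Ore, "Graphs and Matching Theorems", *Duke Mathematical Journal*, **22** (1955), 625–639.
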